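# The Price of Choosing the Divergence in Two-Sample Tests via Generalized Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sample tests based on generalized mutual information (MI) depend on a divergence, and it has been proposed to select its tuning parameters from the data. We determine what such a selection costs. We assume i.i.d. labelled observations, a bandwidth in a polynomial range, and a Lipschitz pooled density with regular light tails, such as the normal or the logistic. Each kernel statistic is centred at its permutation mean. Under the null hypothesis, the maximum of the standardized MI over the S-divergences with $0\le\alpha\le1$ and $\lambda$ in a compact subinterval of $(-1,\infty)$ grows like $\sqrt{2\log\log\log n}$ and has an explicit Gumbel limit. This triple logarithm cannot be avoided. For a family of alternatives against which the individual tests are asymptotically optimal, we find the exact minimax power over all tests, and the maximum attains it. For balanced groups and a smooth tail, tuning the Bregman exponential divergence over $-B_n\le\beta\le0$, where $B_n\to\infty$ and $B_n=n^{o(1)}$, gives a null maximum of size $\sqrt{2\log\log B_n}$.

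**Keywords:** Extended Bregman Divergence, Mutual Information, Two-Sample Test, Tuning Parameter Selection, Darling–Erdős Law, Adaptive Testing

## 1 Introduction

Statistical divergences usually come in families. The power divergence (PD) of Cressie & Read (1984) [1] and the density power divergence of Basu et al. (1998) [2] each have one tuning parameter. Ghosh et al. (2017) [3] joined them in the two-parameter S-divergence. The extended Bregman divergence of Basak & Basu (2022) [4] contains this family and the Bregman exponential divergence (BED) of Mukherjee et al. (2019) [5]. Each enlargement leaves the user with another choice to make.

Guha & Chothia (2014) [6] compared two samples through a kernel estimate of the MI between an observation and its group label. Guha et al. (2021) [7] extended their test to the PD family, and Pyne (2026) [8] extended it to the extended Bregman class. The last paper studies the null distribution for a fixed divergence, and then recommends choosing the divergence from the data being tested. This raises the question that we answer here. *How much evidence can the choice of a divergence create, and how much power must be given up to account for it?*

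The corresponding question for smoothing parameters is well understood. Spokoiny (1996) [9] showed that unknown smoothness costs a noncentrality of order $\sqrt{\log\log n}$; see Li & Yuan (2024) [10] for adaptive kernel two-sample tests. For divergences, the closest work is Ribero et al. (2026) [11]. They aggregate a finite collection of $f$-divergence tests and find empirically that little power is lost. We know of no limit law or lower bound for kernel MI tests maximized over a continuum of divergences.

Several of our tools are classical. Davies (1977) [12] calibrated maximized statistics by Rice's formula, and Gumbel laws on a logarithmic time scale go back to Darling & Erdős (1956) [13]. The stationary process that appears below also arises for gamma mixtures (Liu et al. (2003) [14]) and random polynomials (Dembo et al. (2002) [15]). Our lower bound uses truncated likelihood ratios, as in Ingster & Suslina (2003) [16].

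Our contributions, all under Assumptions (A1)–(A4) below and with permutation centring, are as follows.

- **(a)** Away from the extreme tail, one sequence of independent normal variables approximates the generalized MI statistics simultaneously over the generator.
- **(b)** The null maximum over $\alpha\in[0,1]$ and a compact range of $\lambda>-1$ obeys a Gumbel law at height $\sqrt{2\log\log\log n}$. At fixed $\alpha>0$, tuning $\lambda$ in this range costs nothing asymptotically.
- **(c)** Over an explicit family of alternatives, every test must pay this price, and the maximum has the best possible worst-case limiting power.
- **(d)** For balanced groups and under one more tail condition, the null maximum of the BED statistics over a subpolynomial range of negative $\beta$ obeys a double-logarithm law. Its limit does not depend on the density.

The triple logarithm has a simple explanation. The statistic with parameter $\alpha$ weights the sample space by $f^\alpha$, so it examines roughly the region $\{f>e^{-1/\alpha}\}$. Two values of $\alpha$ with a large ratio give nearly independent tests, while all values below $1/\log n$ see the whole sample. The family therefore behaves like $\log\log n$ independent tests.

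Section 2 defines the statistics. Section 3 gives the null distributions, Section 4 treats power, and Section 5 concludes. All proofs are in the Appendix.

## 2 Generalized Mutual Information and the Test Statistics

### 2.1 The Extended Bregman Divergences

For a smooth convex $\phi$ and an index $k>0$, the extended Bregman divergence has the integrand $D(s,t)=\phi(s^k)-\phi(t^k)-(s^k-t^k)\phi'(t^k)$. By Taylor's formula,

$$D(s,t)=\frac1k\int_t^s\{(s/u)^k-1\}\,\omega(u)\,du,\qquad \omega(u)=k^2u^{2k-1}\phi''(u^k).\tag{2.1}$$

We describe a divergence by the pair $(k,\omega)$.

- The S-divergence has $k=1+\lambda(1-\alpha)$ and $\omega(u)=(1+\alpha)u^\alpha$. The PD family is $\alpha=0$.
- The BED has $k=1$ and $\omega(u)=2ue^{\beta u}$.

Throughout, $\alpha\in[0,1]$ and $\lambda$ ranges over a fixed compact interval in $(-1,\infty)$. Hence $k$ stays in a fixed interval $[k_0,k_1]\subset(0,\infty)$.

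### 2.2 The Standardized Statistic

As in the asymptotic analysis of [8], let $(X_i,Y_i)$, $i\le n$, be i.i.d. with $X_i\in\{0,1\}$. We allow $Y_i\in\mathbb R^d$, with density $f$. The null hypothesis $\mathbb H$ is that $X_i$ and $Y_i$ are independent. Under $\mathbb H$ we write $p=\mathbb P(X_i=1)\in(0,1)$ and $q=1-p$. For a kernel $K$ and a bandwidth $h=h_n$, put

$$K_i(y)=K\Big(\frac{Y_i-y}h\Big),\quad N=\sum_iK_i,\quad \hat f=\frac N{nh^d},\quad r=\frac1N\sum_iK_iX_i,\quad \hat p=1-\hat q=\frac1n\sum_iX_i .$$

Integrals involving $\hat f$ are over $\{\hat f>0\}$. The estimated generalized MI is

$$\widehat I=\int J,\qquad J=D(r\hat f,\hat p\hat f)+D\big((1-r)\hat f,\hat q\hat f\big).$$

Let $c_K^2=\frac12\int(K*K)^2$ and $w(t)=q\,\omega(pt)+p\,\omega(qt)$. Define $\hat w$ in the same way from $\hat p,\hat q$. Let $\mathbb E^*$ denote the average over all permutations of the labels. Our statistic is

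$$T_n=\frac{U(\mathbb R^d)}{\{\int\hat w(\hat f)^2\}^{1/2}},\qquad U(E)=\frac{nh^{d/2}}{c_K}\int_E(J-\mathbb E^*J),$$

with $T_n=0$ if one group is empty. We write $T_n(\alpha,\lambda)$ for the S-divergence and $T_n^{\rm BED}(\beta)$ for the BED.

The estimate and its scaling are those of [8]. We have replaced the analytic centring, whose population value is infinite at $\alpha=0$ for the densities considered here, by the permutation mean.

We make the following assumptions for some $\epsilon>0$. Here $|E|$ denotes Lebesgue measure.

**(A1)** $K$ is a symmetric Lipschitz probability density that vanishes outside the unit ball, and $\int_{K>0}K^{-\epsilon}<\infty$.

**(A2)** $n^{-1/2+\epsilon}\le h^d\le n^{-\epsilon}$, with $h$ nonrandom.

**(A3)** $f$ is Lipschitz.

**(A4)** $V(u)=|\{f>e^{-u}\}|$ is regularly varying at infinity with index $\kappa>0$. Moreover $|\{\bar f>e^{-u}\}|=O(V(u))$, where $\bar f(y)=\sup_{\|z-y\|\le1}f(z)$.

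Assumptions (A1) and (A2) cover the Epanechnikov kernel with $h\asymp n^{-1/5}$ in one dimension. Given (A3), Assumption (A4) holds with $\kappa=d/\rho$ whenever $-\log f(y)\sim\|y\|^\rho$ for some norm and some $\rho>0$. Thus $\kappa=d/2$ for normal densities, and $\kappa=1$ for the logistic and Laplace densities. Polynomial tails are excluded.

We write $L_1=\log n$, $L_2=\log L_1$ and $L_3=\log L_2$. The positive constants $c,C$ may change from line to line. They depend only on $f,K,p,\epsilon$ and the fixed parameter ranges. All bounds are for large $n$, and $\mathbb P,\mathbb E$ refer to $\mathbb H$.

## 3 Null Distributions after Tuning

### 3.1 A Gaussian Approximation Uniform in the Generator

Fix a sequence $u_n\to\infty$ with $u_n=o(\log n)$. Divide $\mathbb R^d$ into cubes of side $b=h^{3/4}$. Let $Q_1,\dots,Q_m$ be the cubes at whose centres $f>e^{-u_n}$, ordered so that these central values satisfy $f_1\ge\dots\ge f_m$. Let $Q_j^\circ$ be the concentric cube of side $b-2h$.

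We call $\mathcal C=\bigcup_jQ_j$ the *core*. Its volume is $mb^d\le V(u_n+1)=n^{o(1)}$. Put $F=1+\sup f$ and
$$\|\omega\|=\sup_{0<u\le F}\{|\omega(u)|+|u\omega'(u)|\}.$$

**Lemma 3.1.** *Suppose (A1)–(A4) hold. Let $\Omega_Y$ be the event that, for all $y,y'$,*
$$|\hat f(y)-f(y)|+\Big|\frac1{nh^d}\sum_iK_i(y)K_i(y')-f(y)(K*K)\Big(\frac{y-y'}h\Big)\Big|\le n^{-c_0}.$$
*Let $\Omega=\Omega_Y\cap\{|\hat p-p|\le n^{-1/2}\log n\}$. If $c_0>0$ is small enough, then $\mathbb P(\Omega^c)=O(1/n)$.*

We fix such a $c_0$. On $\Omega_Y$ we have $e^{-u_n}/2\le\hat f\le F$ in the core and $\hat f\le2e^{-u_n}$ outside it.

**Theorem 3.1.** *Suppose (A1)–(A4) and $\mathbb H$ hold. On an extension of the probability space there are independent standard normal variables $g_1,\dots,g_m$ such that, with probability at least $1-n^{-c}$,*
$$\Big|U(\mathcal C)-b^{d/2}\sum_jw(f_j)g_j\Big|\le n^{-c}\|\omega\|,\qquad \Big|\int_{\mathcal C}\hat w(\hat f)^2-b^d\sum_jw(f_j)^2\Big|\le n^{-c}\|\omega\|^2$$
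*simultaneously for all $k\in[k_0,k_1]$ and all continuously differentiable $\omega$ with $\|\omega\|<\infty$.*

Outside the core a kernel window may hold only a few observations, and a quadratic expansion fails. The next bound needs no expansion. We allow complex parameters so that suprema can be controlled by the mean value inequality.

**Lemma 3.2.** *Suppose (A1)–(A4) and $\mathbb H$ hold. Let $k$ lie in a fixed compact subset of $\{\operatorname{Re}k>0\}$, let $\omega$ be continuous and complex-valued, and define $D$ by (2.1). Suppose that $|\omega(u\hat f(y))|\le H(y)u^{-1/2}$ for $0<u\le1$, where $H$ is determined by $Y=(Y_1,\dots,Y_n)$. Then for every Borel set $E$,*
$$\mathbb E\big[|U(E)|^2\mathbf 1_\Omega\mid Y\big]\le C\int_EH^2 .$$

For both families, the Gaussian approximation is a normalized Laplace transform of white noise.

**Lemma 3.3.** *Let $\nu_n=\sum_jm_j\delta_{x_j}$ be finitely supported positive measures. For independent standard normal $g_j$, put*
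$$\Lambda_n(a)=\log\int e^{-ax}\nu_n(dx),\qquad G_n(a)=e^{-\Lambda_n(a)/2}\sum_jm_j^{1/2}e^{-ax_j/2}g_j .$$
*Suppose that $a^2\Lambda_n''(a)\to\kappa'>0$ uniformly on $[a_n,a_n']\subset(0,\infty)$, and that $\ell_n=\log(a_n'/a_n)\to\infty$. Then for every $x\in\mathbb R$,*
$$\mathbb P\Big\{\sup_{[a_n,a_n']}G_n\le\sqrt{2\log\ell_n+x}\Big\}\longrightarrow\exp\Big(-\frac{\sqrt{\kappa'}}{4\pi}e^{-x/2}\Big).$$

### 3.2 Tuning the S-Divergence

Here and in Section 4 we take $u_n=L_1/L_3$, and define
$$M_n=\sup_{0\le\alpha\le1,\ \lambda}T_n(\alpha,\lambda),\qquad Z_n(\alpha)=\frac{\sum_jf_j^\alpha g_j}{(\sum_jf_j^{2\alpha})^{1/2}},\qquad \mathcal A_n=\Big[\frac{L_3^3}{L_1},\frac1{L_3}\Big].$$
A *block* is either $[0,1/L_1]$ or an interval $[\delta,2\delta]$ with $1/L_1\le\delta\le1/2$.

**Lemma 3.4.** *Suppose (A1)–(A4) and $\mathbb H$ hold.*

*(a) For every block, $\mathbb E[\sup T_n(\alpha,\lambda)^2\mathbf 1_\Omega]\le C$, where the supremum is over $\lambda$ and over $\alpha$ in the block.*

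*(b) With probability at least $1-e^{-cL_3^2}$, for all $\lambda$ and all $\alpha\in[L_3^3/L_1,1]$,*
$$|T_n(\alpha,\lambda)-Z_n(\alpha)|+\bigg|\frac{\int\hat f^{2\alpha}}{b^d\sum_jf_j^{2\alpha}}-1\bigg|\le e^{-cL_3^2}.$$

We can now state the first main result.

**Theorem 3.2.** *Suppose (A1)–(A4) hold. Then under $\mathbb H$, for every $x\in\mathbb R$,*
$$\mathbb P\Big\{M_n\le\sqrt{2\log\log\log n+x}\Big\}\longrightarrow\exp\Big(-\frac{\sqrt\kappa}{4\pi}e^{-x/2}\Big).$$

The limit does not involve the kernel, the bandwidth, $p$ or the range of $\lambda$. It shows that comparing the most favourable S-divergence statistic with a normal quantile gives a size tending to one. To correct this, fix a level $\gamma\in(0,1)$ and put, with $a=L_1^{-1/2}$,
$$\hat\kappa=\frac1{\log2}\log\frac{\int\hat f^{a}}{\int\hat f^{2a}},\qquad \hat\tau_n=\Big[2L_3+\log\hat\kappa-2\log\{-4\pi\log(1-\gamma)\}\Big]^{1/2}.$$
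Set $\hat\tau_n=\infty$ if this expression is undefined.

**Corollary 3.1.** *Under (A1)–(A4), $\hat\kappa\to\kappa$ in probability, and the test $\psi_n^*=\mathbf 1\{M_n>\hat\tau_n\}$ has asymptotic level $\gamma$. For any data-driven $(\hat\alpha,\hat\lambda)$ in our parameter range, rejecting when $T_n(\hat\alpha,\hat\lambda)>\hat\tau_n$ has asymptotic level at most $\gamma$.*

The growth of $M_n$ comes entirely from the neighbourhood of the PD family.

**Proposition 3.1.** *Suppose (A1)–(A4) and $\mathbb H$ hold, and fix $\alpha_0\in(0,1]$. Then $\sup_\lambda T_n(\alpha_0,\lambda)\overset{\mathcal L}{\to}\mathcal N(0,1)$. If $f$ is also log-concave, then for every $t$,*
$$\limsup_n\mathbb P\Big\{\sup_{\alpha_0\le\alpha\le1,\ \lambda}T_n(\alpha,\lambda)>t\Big\}\le1-\Phi(t)+\frac{\sqrt d\,\log(1/\alpha_0)}{4\pi}e^{-t^2/2}.$$

**Remark 3.1.** For $d=1$, $\alpha_0=0.1$ and $t=2$, the bound is below $0.048$. For such densities, raising the 5% critical value from $1.645$ to $2$ asymptotically pays for searching all the S-divergences with $\alpha\ge0.1$ tabulated in [8].

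### 3.3 Tuning the Bregman Exponential Divergence

Negative values of $\beta$ are the ones that [8] associates with robustness.

**Theorem 3.3.** *Suppose (A1)–(A4) hold, $p=1/2$, and $V$ has a continuous, regularly varying derivative for large $u$. Let $B_n\to\infty$ with $\log B_n=o(\log n)$. Then under $\mathbb H$, for every $x\in\mathbb R$,*
$$\mathbb P\Big\{\sup_{-B_n\le\beta\le0}T_n^{\rm BED}(\beta)\le\sqrt{2\log\log B_n+x}\Big\}\longrightarrow\exp\Big(-\frac{\sqrt2}{4\pi}e^{-x/2}\Big).$$

**Remark 3.2.** With $\log B_n=L_1/L_2$, this maximum is asymptotic to $\sqrt{2\log\log n}$. The single parameter $\beta$ can therefore create more spurious evidence than $\alpha$ and $\lambda$ together.

## 4 Power and Optimality

Theorem 3.2 leaves open whether some other procedure could avoid the triple logarithm. To settle this, we attach to each $\alpha$ an alternative against which $T_n(\alpha,\lambda)$ is asymptotically the best statistic.

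For $\alpha\in\mathcal A_n$ and $0<\theta\le L_1$, put
$$s_j=\frac{\theta f_j^\alpha}{(\sum_lf_l^{2\alpha})^{1/2}},\qquad t_j=\Big(\frac{s_j|Q_j^\circ|}{c_Knh^{3d/2}b^{d/2}f_j}\Big)^{1/2}.$$
Independently draw uniform signs $\varepsilon_j$ and uniform points $z_j\in Q_j^\circ$. Then draw $n$ i.i.d. pairs with $Y_i\sim f$ and
$$\Pr(X_i=1\mid Y_i=y)=p+\sqrt{pq}\,\sum_j\varepsilon_jt_jK\Big(\frac{y-z_j}h\Big).\tag{4.1}$$
This is a probability for large $n$, since the bumps are disjoint and $\max_jt_j\to0$. The two groups thus differ by small bumps of unknown sign and position, at the resolution of the kernel. Let $\mathbb P_{\alpha,\theta}$ be the resulting law of the sample, and let $\mathscr L_{\alpha,\theta}$ be its likelihood ratio with respect to $\mathbb H$.

**Lemma 4.1.** *Suppose (A1)–(A4) and $\mathbb H$ hold. For each such $(\alpha,\theta)$, with probability at least $1-n^{-c}$,*
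$$\big|\log\mathscr L_{\alpha,\theta}-\theta Z_n(\alpha)+\theta^2/2\big|\le n^{-c},$$
*where $c$ does not depend on $(\alpha,\theta)$.*

By Lemma 3.4(b), $T_n(\alpha,\lambda)$ is therefore asymptotically the Neyman–Pearson statistic against $\mathbb P_{\alpha,\theta}$.

**Theorem 4.1.** *Suppose (A1)–(A4) hold. Fix $x\in\mathbb R$ and let $\theta_n=\sqrt{2\log\log\log n}+x$.*

*(a) For any $\alpha_n\in\mathcal A_n$ and any $\lambda$, $\;T_n(\alpha_n,\lambda)-\theta_n\overset{\mathcal L}{\to}\mathcal N(0,1)$ under $\mathbb P_{\alpha_n,\theta_n}$.*

*(b) Every sequence of tests $\psi_n$ with $\limsup\mathbb E\psi_n\le\gamma$, even one that uses $f$ and $p$, satisfies*
$$\limsup_n\inf_{\alpha\in\mathcal A_n}\mathbb E_{\alpha,\theta_n}\psi_n\le\gamma+(1-\gamma)\Phi(x).$$

*(c) The test of Corollary 3.1 attains this bound:*
$$\lim_n\inf_{\alpha\in\mathcal A_n}\mathbb E_{\alpha,\theta_n}\psi_n^*=\gamma+(1-\gamma)\Phi(x).$$

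**Remark 4.1.** Take $x$ large and negative. By (a), a user who is told $\alpha$ has power tending to one. By (b), a user who is not told has worst-case power barely above the level. Since $\mathbb P_{\alpha,\theta}$ is a mixture, the bound in (b) also holds for the infimum over the individual i.i.d. alternatives (4.1).

## 5 Concluding Remarks

Under our assumptions, searching the S-divergence family costs a noncentrality of $\sqrt{2\log\log\log n}+o(1)$, and no test does better over the alternatives of Section 4. The cost is unbounded but very small. Since $L_2<3.1$ for $n\le10^9$, the Gumbel limit should not be expected to give accurate critical values, and we report no simulations. In practice one can use the permutation distribution of $M_n$, which controls the level at every sample size.

We have not treated polynomial tails, data-driven bandwidths, positive or polynomially large $\beta$, or joint tuning of $(\alpha,\lambda,\beta)$. The optimality theorem concerns the S-divergence family only.

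## 6 Appendix

Put $\xi_i=(X_i-p)/\sqrt{pq}$, $\bar\xi=n^{-1}\sum_i\xi_i$ and $S=\sum_iK_i\xi_i$. Then
$$r-p=\sqrt{pq}\,S/N,\qquad \hat p-p=\sqrt{pq}\,\bar\xi,\qquad \mathbb E[S^4\mid Y]\le CN^2,\qquad \mathbb E\bar\xi^4\le Cn^{-2}.\tag{6.1}$$
The third relation uses $\sum_iK_i^2\le CN$. Under $\mathbb H$, the operator $\mathbb E^*$ is conditional expectation given $(Y,\hat p)$, and $\Omega$ is determined by $(Y,\hat p)$.

Let $\Psi(a)=\int f^a=\int ae^{-au}V(u)\,du$. Karamata's Abelian theorem [17, Section 1.7] and (A4) give
$$\Psi(a)\sim\Gamma(1+\kappa)V(1/a)\quad(a\to0),\qquad \int\bar f^{a/2}\le C\Psi(a)\quad(0<a\le1).\tag{6.2}$$

### Lemma 3.1

All the $Y_i$ lie in $E_n=\{f>n^{-4}\}$, except with probability at most $n\cdot n^{-2}\Psi(1/2)$. The required bound is then trivial unless $y$ is within $h$ of $E_n$ and $\|y-y'\|\le2h$.

By (A4), the unit neighbourhood of $E_n$ has volume $n^{o(1)}$. Hence the remaining pairs $(y,y')$ have an $n^{-2}$-net of polynomial size. The functions involved have Lipschitz constants $O(h^{-d-1})=O(n)$, and the biases are $O(h)$. At a net point, Hoeffding's inequality bounds the probability of a deviation $t$ by $2\exp(-cnh^{2d}t^2)$, and $nh^{2d}\ge n^{2\epsilon}$. A union bound, together with Hoeffding's inequality for $\hat p$, completes the proof. ∎

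### Theorem 3.1

Let $\tilde f=f_j$ on $Q_j$. On $\Omega$ we have $|\hat f/\tilde f-1|\le n^{-c}$ in $\mathcal C$. Hence $|\hat w(\hat f)-w(\tilde f)|\le Cn^{-c}\|\omega\|$ there, which gives the second assertion. We prove the first in four steps.

*Step 1: expansion.* Let $\pi$ lie in a fixed compact subset of $(0,1)$, and let $r\in[0,1]$ and $t\le F$. By (2.1),
$$D(rt,\pi t)=\frac tk\int_\pi^r\{(r/u)^k-1\}\omega(ut)\,du=\frac{t\,\omega(\pi t)}{2\pi}(r-\pi)^2+O(\|\omega\|t|r-\pi|^3).\tag{6.3}$$
For $r\ge\pi/2$ this follows by expanding the integrand. For $r<\pi/2$, both the integral term and the quadratic term are $O(\|\omega\|t)$.

Put $v(t)=w(t)/t$ and
$$\zeta=\frac1{2c_Knh^{3d/2}}\sum_{i\ne i'}K_iK_{i'}\xi_i\xi_{i'}.$$
Apply (6.3) to both terms of $J$, replace $\hat p$ by $p$ in the coefficients, and expand $(r-\hat p)^2=pq(S/N-\bar\xi)^2$. On $\Omega$ this gives
$$\frac{nh^{d/2}}{c_K}J=v(\hat f)\zeta-\frac{w(\hat f)\bar\xi S}{c_Kh^{d/2}}+\frac{w(\hat f)\sum_iK_i^2}{2c_Kh^{d/2}N}+O(\|\omega\|R),\tag{6.4}$$
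where
$$R=h^{-d/2}\Big\{\frac{|S|^3}{N^2}+N\bar\xi^2+\frac1N\Big|\sum_iK_i^2(\xi_i^2-1)\Big|\Big\}.$$
In the core, (6.1) and (A2) give $\mathbb E[R\mid Y]\le Ch^{-d/2}(N^{-1/2}+N/n)\le n^{-c}$ on $\Omega_Y$.

*Step 2: the cube variables.* Fix $Y$ in $\Omega_Y$. The conditional covariance of $\zeta(y)$ and $\zeta(y')$ vanishes for $\|y-y'\|\ge2h$. Otherwise it equals
$$\frac{1}{2c_K^2n^2h^{3d}}\sum_{i\ne i'}K_i(y)K_i(y')K_{i'}(y)K_{i'}(y')=\frac{f(y)^2(K*K)^2((y-y')/h)+O(n^{-c})}{2c_K^2h^d}.$$
In particular, for every function $\chi$ determined by $Y$,
$$\mathbb E\Big[\Big(\int\chi\zeta\Big)^2\,\Big|\,Y\Big]\le C\int\chi^2.\tag{6.5}$$

Define $\eta_j=b^{-d/2}f_j^{-1}\int_{Q_j^\circ}\zeta$. It involves only the labels of observations inside $Q_j$, so the $\eta_j$ are conditionally independent and centred. Since $h/b=h^{1/4}$ and $f_j\ge n^{-o(1)}$, integrating the covariance gives $\mathbb E[\eta_j^2\mid Y]=1+O(n^{-c})$. A polynomial of degree two in independent Bernoulli$(p)$ variables satisfies $\|\cdot\|_4\le C\|\cdot\|_2$ [18, Chapter 10]. Hence $\mathbb E[\eta_j^4\mid Y]\le C$.

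*Step 3: errors that do not depend on the generator.* Let $x_0=e^{-u_n}/2$, and let $\mu$ be the unit mass at $x_0$ plus Lebesgue measure on $(x_0,F]$. For $t\in[x_0,F]$,
$$w(t)=\int\dot w(x)\mathbf 1\{t\ge x\}\,\mu(dx),\qquad|\dot w|\le n^{o(1)}\|\omega\|,\tag{6.6}$$
where $\dot w(x_0)=w(x_0)$ and $\dot w=w'$ elsewhere. The same holds for $v$.

The integral over $\mathcal C$ of the second term of (6.4) is therefore at most $n^{o(1)}\|\omega\|$ times
$$h^{-d/2}|\bar\xi|\int\Big|\int_{\mathcal C\cap\{\hat f\ge x\}}S\Big|\,\mu(dx).$$
The inner integral has conditional variance at most $nh^{2d}$. So this variable has conditional mean $O(h^{d/2})$.

For the first term, let $\mathcal C^\circ=\bigcup_jQ_j^\circ$ and $\chi_x=\mathbf 1_{\mathcal C}\mathbf 1\{\hat f\ge x\}-\mathbf 1_{\mathcal C^\circ}\mathbf 1\{\tilde f\ge x\}$. Then
$$\Big|\int_{\mathcal C}v(\hat f)\zeta-b^{d/2}\sum_jw(f_j)\eta_j\Big|\le n^{o(1)}\|\omega\|\int\Big|\int\chi_x\zeta\Big|\,\mu(dx).$$
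By (6.5), the last integral has conditional mean at most $n^{-c}$, because
$$\iint\chi_x^2\,dy\,\mu(dx)\le\int_{\mathcal C}|\hat f-\tilde f|+C|\mathcal C\setminus\mathcal C^\circ|\le n^{-c}.$$

Thus, on $\Omega$, the integral of (6.4) over $\mathcal C$ is the sum of $b^{d/2}\sum_jw(f_j)\eta_j$, a function of $Y$ alone, and an error of at most $\|\omega\|R'$. Here $R'$ does not depend on $(k,\omega)$, and $\mathbb E[R'\mathbf 1_\Omega]\le n^{-c}$.

Now subtract the permutation mean. The function of $Y$ cancels, and $\mathbb E[\mathbf 1_\Omega\mathbb E^*R']=\mathbb E[R'\mathbf 1_\Omega]$. For $i\ne i'$, on $\Omega$,
$$\mathbb E^*\xi_i\xi_{i'}=\frac{n^2\bar\xi^2-\sum_l\xi_l^2}{n(n-1)}=O(n^{-1}\log^2n),$$
so $|\mathbb E^*\zeta|\le Ch^{d/2}\log^2n$. Markov's inequality now gives the first assertion with $\eta_j$ in place of $g_j$.

*Step 4: coupling.* Given $Y$ in $\Omega_Y$, apply Skorokhod's embedding [19, Theorem A.1]. It provides a Brownian motion $W$ and increasing stopping times $\vartheta_j$ with $W(\vartheta_j)=b^{d/2}\sum_{l\le j}\eta_l$. The increments of $\vartheta_j$ are independent, with means $b^d\mathbb E[\eta_j^2\mid Y]$ and second moments at most $Cb^{2d}$.

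Put $g_j=b^{-d/2}\{W(jb^d)-W((j-1)b^d)\}$. Outside $\Omega_Y$, take the $g_j$ independent of the data. By Wald's identity,
$$\mathbb E\big[\{W(\vartheta_j)-W(jb^d)\}^2\mid Y\big]=\mathbb E\big[|\vartheta_j-jb^d|\mid Y\big]\le Cmb^dn^{-c}+C\sqrt m\,b^d .$$
The right side is polynomially small, since $mb^d=n^{o(1)}$. The $f_j$ are ordered, so each set $\{j:f_j\ge x\}$ is an initial segment. By (6.6) and Markov's inequality, with probability at least $1-n^{-c}$,
$$\Big|b^{d/2}\sum_jw(f_j)(\eta_j-g_j)\Big|\le n^{-c}\|\omega\|\quad\text{for all }\omega.\tag{6.7}$$
This completes the proof. ∎

### Lemma 3.2

Write $J=\hat f\,\Gamma_y(r,\hat p)$, and let $\pi$ lie in a small fixed neighbourhood of $p$ or of $q$. For $u$ between $r$ and $\pi$ we have $|(r/u)^k-1|\le C|r-\pi|$. This follows from smoothness if $r\ge\pi/2$, and from $|(r/u)^k|\le1$ otherwise. The integral formula in (6.3) then gives, for $\pi$ near $p$,
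$$|\Gamma_y(r,\pi)|\le CH(y)(r-\pi)^2,\qquad|\partial_\pi\Gamma_y(r,\pi)|\le CH(y)|r-\pi|.$$

Put $\Xi(\pi)=h^{-d/2}\int_EN\,\Gamma_y(r,\pi)\,dy$, so that $c_KU(E)=\Xi(\hat p)-\mathbb E^*\Xi(\hat p)$. Condition on $Y$. By (6.1), $N\Gamma_y(r,p)$ has second moment at most $CH(y)^2$. Its values at points more than $2h$ apart are independent. Hence $\operatorname{Var}(\Xi(p)\mid Y)\le C\int_EH^2$.

On $\Omega$,
$$|\Xi(\hat p)-\Xi(p)|\le Ch^{-d/2}\int_EH\,(|\bar\xi S|+N\bar\xi^2).$$
By (6.1) and $N\le Cn$, the conditional $L^2$ norm of the right side is at most
$$Ch^{-d/2}\int_EH\sqrt{N/n}=C\int_EH\hat f^{1/2}\le C\Big(\int_EH^2\Big)^{1/2}.$$
Finally, $\mathbb E^*\Xi(\hat p)$ is the best mean-square predictor of $\Xi(\hat p)$ given $(Y,\hat p)$. Replacing it by $\mathbb E[\Xi(p)\mid Y]$ can only increase the mean squared error on $\Omega$. The two bounds above then give the lemma. ∎

### Lemma 3.3

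The correlation $\varrho_n$ of $G_n$ satisfies
$$-\log\varrho_n(a,a')=\tfrac12\Lambda_n(a)+\tfrac12\Lambda_n(a')-\Lambda_n\big(\tfrac{a+a'}2\big).$$
The right side is the integral of $\Lambda_n''$ against a nonnegative kernel supported between $a$ and $a'$. If $\Lambda_n''(a)$ were exactly $a^{-2}$, it would equal $\log\cosh(t/2)$, where $t=\log(a/a')$. Hence, for any $\kappa_-<\kappa'<\kappa_+$ with $\kappa_->0$ and all large $n$,
$$\operatorname{sech}^{\kappa_+}(t/2)\le\varrho_n(a,a')\le\operatorname{sech}^{\kappa_-}(t/2),\qquad a,a'\in[a_n,a_n'].\tag{6.8}$$
Both bounds are stationary correlation functions, obtained from the measures $x^{\kappa_\pm-1}dx$ on $(0,\infty)$.

We use the following result of Leadbetter et al. (1983) [20, Section 8.2]. Suppose a stationary standard Gaussian process has correlation $1-\lambda_2t^2/2+o(t^2)$ at zero and $o(1/\log t)$ at infinity. If $\ell\to\infty$ and $\ell\sqrt{\lambda_2}\,e^{-u^2/2}/(2\pi)\to\tau$, then its maximum over $[0,\ell]$ is at most $u$ with probability tending to $e^{-\tau}$.

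Here $\lambda_2=\kappa_\pm/4$, and $u^2=2\log\ell_n+x$ gives $\tau=\sqrt{\kappa_\pm}\,e^{-x/2}/(4\pi)$. By Slepian's inequality and (6.8), the probability in the lemma lies between the two stationary probabilities. Let $\kappa_\pm\to\kappa'$. ∎

### Lemma 3.4

(a) The function $U(E)$ is holomorphic in $(\alpha,k)$ for $\operatorname{Re}\alpha>-1/2$ and $\operatorname{Re}k>0$. Consider a block $[\delta,2\delta]$. Apply the mean value inequality on polydiscs of radii $\delta/2$ and $k_0/2$. It bounds the supremum of $|U(E)|^2$ over $[\delta,2\delta]\times[k_0,k_1]$ by $C$ times its average over the union of these polydiscs.

On that union $\operatorname{Re}\alpha\ge\delta/2$, so on $\Omega_Y$ Lemma 3.2 applies with $H=C\hat f^{\delta/2}$. Hence
$$\mathbb E\Big[\sup\Big\{U(E)^2+\int_E\hat w(\hat f)^2\Big\}\mathbf 1_\Omega\Big]\le C\,\mathbb E\Big[\mathbf 1_{\Omega_Y}\int_E\hat f^\delta\Big].\tag{6.9}$$
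Jensen's inequality gives $\mathbb E\hat f^a\le\bar f^a$ for $0<a\le1$. By (6.2), the right side of (6.9) is at most $C\Psi(\delta)$.

For the block $[0,\delta]$ with $\delta=1/L_1$, the same argument gives (6.9) with $\hat f^{-\delta}$ on the right. Where $\hat f\ge n^{-1-1/\epsilon}$ we have $\hat f^{-\delta}\le C\hat f^\delta$. Elsewhere $\hat f^{-\delta}\le Cn^{-1-\epsilon}\hat f^{-\epsilon}$, and by (A1),
$$\int\hat f^{-\epsilon}\le(nh^d)^\epsilon\sum_i\int_{K_i>0}K_i^{-\epsilon}\le Cn^{1+\epsilon}.$$
So the bound $C\Psi(\delta)$ holds for this block too.

It remains to bound the denominator. On $\Omega$ and on either type of block, $\int\hat w(\hat f)^2\ge c\int\hat f^{4\delta}\ge c$. Also $\hat f\ge f/2$ on $\{f>e^{-c_0/(2\delta)}\}$, because $\delta\ge1/L_1$. Therefore
$$\int\hat w(\hat f)^2\ge c\max\{1,V(c_0/(2\delta))\}\ge c\Psi(\delta).$$
This proves (a).

(b) Cover $[L_3^3/L_1,1]$ by $O(L_2)$ blocks with $\delta u_n\ge L_3^2$. Outside the core, $\hat f^\delta\le Ce^{-\delta u_n/2}\hat f^{\delta/2}$ on $\Omega_Y$. So for $E=\mathcal C^c$, the right side of (6.9) is at most $Ce^{-L_3^2/2}\Psi(\delta)$.

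Since $f$ is Lipschitz and $b=o(e^{-u_n})$, for every $u$ we have
$$V(\min\{u,u_n\}-1)\le b^d\#\{j:f_j\ge e^{-u}\}\le V(u+1).\tag{6.10}$$
Put $\Sigma^2=b^d\sum_jw(f_j)^2$. Then (6.10) gives $\Sigma^2\ge c\max\{1,V(1/\delta-1)\}\ge c\Psi(\delta)$ on each of these blocks.

Sum over the blocks, note that $L_2=e^{L_3}$, and apply Markov's inequality. Combine the result with Theorem 3.1, where $\|\omega\|\le C$. Outside an event of probability $e^{-cL_3^2}$, uniformly in $\alpha$ and $\lambda$,
$$\Big|\frac{U(\mathbb R^d)}\Sigma-Z_n(\alpha)\Big|+\Big|\frac{\int\hat w(\hat f)^2}{\Sigma^2}-1\Big|\le e^{-cL_3^2}.$$
Here $\hat w(t)$ and $w(t)$ are multiples of $t^\alpha$ whose ratio is $1+O(n^{-c})$. This gives the claim about $\int\hat f^{2\alpha}$. It also gives $|T_n-U(\mathbb R^d)/\Sigma|\le e^{-cL_3^2}|T_n|$. By (a), $\mathbb E[\sup T_n^2\mathbf 1_\Omega]\le CL_2$, so one more use of Markov's inequality proves (b) with a smaller $c$. ∎

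### Theorem 3.2 and Corollary 3.1

The set $[0,1]\setminus\mathcal A_n$ is covered by $O(\log L_3)$ blocks. By Lemma 3.4(a), the supremum of $|T_n|$ over it is $O_{\mathbb P}(\sqrt{\log L_3})$, which does not affect the limit. By Lemma 3.4(b), it is enough to treat $\sup_{\mathcal A_n}Z_n$.

In Lemma 3.3 take $m_j=b^d$ and $x_j=-\log f_j$, so that $Z_n(\alpha)=G_n(2\alpha)$. Let $a=a(n)$ be any sequence in $2\mathcal A_n$. Then $a\to0$ and $au_n\to\infty$. By (6.10), for each $z>0$,
$$\frac{\nu_n((-\infty,z/a])}{V(1/a)}\longrightarrow z^\kappa .$$
By Potter's bounds [17, Section 1.5], this ratio is at most $C(1+z)^{\kappa+1}$. Moreover $ax_j\ge-a\log F\to0$. Therefore, for $l=0,1,2$,
$$\frac1{V(1/a)}\int(ax)^le^{-ax}\nu_n(dx)\longrightarrow\kappa\,\Gamma(\kappa+l).\tag{6.11}$$

Now $a^2\Lambda_n''(a)$ is the variance of $ax$ under the probability measure proportional to $e^{-ax}\nu_n(dx)$. By (6.11) it tends to $\kappa(\kappa+1)-\kappa^2=\kappa$. The sequence was arbitrary, so the convergence is uniform on $2\mathcal A_n$. Finally, $\ell_n=L_2-4\log L_3$, so $\log\ell_n=L_3+o(1)$. Lemma 3.3 proves the theorem.

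For the corollary, Lemma 3.4(b) and (6.11) with $l=0$ give $\int\hat f^a/\int\hat f^{2a}\to2^\kappa$ in probability when $a=L_1^{-1/2}$. The statements about levels now follow from the theorem. ∎

### Proposition 3.1

The first claim follows from Lemma 3.4(b), since $Z_n(\alpha_0)$ is standard normal. For the second, differentiation gives $\operatorname{Var}G_n'(a)=\Lambda_n''(a)/4$. The upcrossing bound of [12] then reads
$$\mathbb P\Big\{\sup_{[2\alpha_0,2]}G_n>t\Big\}\le1-\Phi(t)+\frac{e^{-t^2/2}}{4\pi}\int_{2\alpha_0}^2\sqrt{\Lambda_n''(a)}\,da .$$
Since $\tilde f\mathbf 1_{\mathcal C}\le2f$ and $\tilde f\mathbf 1_{\mathcal C}\to f$ pointwise, dominated convergence gives $\Lambda_n''\to(\log\Psi)''$ uniformly on $[2\alpha_0,2]$.

For log-concave $f$, the function $a^d\Psi(a)$ is log-concave (Fradelizi et al. (2016) [21, Theorem 2.9]). Hence $(\log\Psi)''(a)\le d/a^2$. Integrate this bound and apply Lemma 3.4(b). ∎

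### Theorem 3.3

Take $u_n=(\log n\,\log B_n)^{1/2}$. Then $e^{-u_n}$ and $n^{-c}$ are smaller than every fixed power of $1/B_n$. For $\beta\le0$ we have $\|\omega\|\le C$ and $w(t)=te^{\beta t/2}$. The normalized Gaussian sum of Theorem 3.1 is $G_n(-\beta)$, with $m_j=b^df_j^2$ and $x_j=f_j$.

As $t\to0$,
$$\mathcal M(t):=\int_{f\le t}f^2=\int_{\log(1/t)}^\infty e^{-2u}V'(u)\,du\sim\tfrac12t^2V'(\log(1/t)).$$
So $\mathcal M$ is regularly varying at zero with index $2$. In the core $\tilde f/f\to1$ uniformly, and outside it $f\le2e^{-u_n}$. Thus $\nu_n([0,t])\le4\mathcal M(2t)$ for all $t$, and $\nu_n([0,t])\sim\mathcal M(t)$ whenever $t\to0$ and $te^{u_n}\to\infty$.

Put $a_n=(\log\log B_n)^{1/4}$. The argument for (6.11) applies on $[a_n,B_n]$, with $\mathcal M(1/a)$ in place of $V(1/a)$ and $2$ in place of $\kappa$. It gives $a^2\Lambda_n''(a)\to2$ uniformly there. It also gives $e^{\Lambda_n(a)}\ge e^{\Lambda_n(B_n)}\ge B_n^{-3}$ for $0\le a\le B_n$.

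Since $\Lambda_n''\le F^2$, we have $\mathbb E\sup_{[0,a]}|G_n|\le1+Fa$. The interval $[0,a_n]$ is therefore negligible, and Lemma 3.3 gives the stated limit for $\sup_{[0,B_n]}G_n$.

It remains to remove the tail. For complex $\beta$ with $\operatorname{Re}\beta\le1$, Lemma 3.2 applies on $\Omega_Y$ with $H=C\hat f$, and $\int_{\mathcal C^c}\hat f^2\le2e^{-u_n}$. The mean value inequality on unit discs gives
$$\mathbb E\Big[\sup_{-B_n\le\beta\le0}\Big\{U(\mathcal C^c)^2+\int_{\mathcal C^c}\hat w(\hat f)^2\Big\}\mathbf 1_\Omega\Big]\le CB_ne^{-u_n}.$$
Combining this with Theorem 3.1 and the bounds above, we get $\sup_\beta|T_n^{\rm BED}(\beta)-G_n(-\beta)|=O_{\mathbb P}(1/B_n)$. This completes the proof. ∎

### Lemma 4.1

Given the signs and positions, an observation in $Q_j$ contributes the factor $1+\varepsilon_jt_jK_i(z_j)\xi_i$ to the likelihood ratio. The ratio therefore factorizes over the cubes. Averaging over $\varepsilon_j$ removes the terms of odd degree in the $\xi_i$. After averaging over $z_j$, the term of degree two is exactly $s_j\eta_j$, by the choice of $t_j$. Hence
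$$\mathscr L_{\alpha,\theta}=\prod_j(1+s_j\eta_j+R_j),$$
where $R_j$ collects the terms of degree four and higher.

Fix $Y$ in $\Omega_Y$. The $R_j$ are independent and centred. Put
$$\rho_j=\sup_{z\in Q_j^\circ}t_j^2\sum_iK_i(z)^2\le Cs_j(b/h)^{d/2}.$$
We have $\sum_js_j^2=\theta^2$ and $s_j\le C\theta b^{d/2}$. So $\sum_js_j^4\le C\theta^4b^d$ and $\rho_j\le C\theta h^{d/4}\le1$. By Jensen's inequality and the orthogonality of distinct monomials,
$$\sum_j\mathbb E[R_j^2\mid Y]\le\sum_j\sum_{l\ge2}\frac{\rho_j^{2l}}{(2l)!}\le C(b/h)^{2d}\sum_js_j^4\le C\theta^4h^{d/4}.$$

Use these bounds and the moments of $\eta_j$ in Markov's inequality. With probability at least $1-n^{-c}$, each of
$$\Big|\sum_jR_j\Big|,\qquad\sum_jR_j^2,\qquad\max_j|s_j\eta_j|,\qquad\Big|\sum_js_j^2\eta_j^2-\theta^2\Big|$$
is at most $n^{-c}$. Expanding the logarithm gives $\log\mathscr L_{\alpha,\theta}=\sum_js_j\eta_j-\theta^2/2+O(n^{-c})$. By (6.7) we may replace $\sum_js_j\eta_j$ by $\sum_js_jg_j=\theta Z_n(\alpha)$. ∎

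### Theorem 4.1

Write $\theta=\theta_n$. Let $\widetilde{\mathbb P}_\alpha$ have density $e^{\theta Z_n(\alpha)-\theta^2/2}$ with respect to $\mathbb P$. Under it the $g_j$ are independent $\mathcal N(s_j,1)$. By the Cauchy–Schwarz inequality, $\widetilde{\mathbb P}_\alpha(B)\le e^{\theta^2/2}\mathbb P(B)^{1/2}$ for every event $B$, and $\theta^2=O(L_3)$. So the exceptional events of Lemmas 3.4(b) and 4.1 have vanishing $\widetilde{\mathbb P}_\alpha$-probability, uniformly in $\alpha\in\mathcal A_n$.

By Lemma 4.1, it follows that
$$\mathbb P_{\alpha,\theta}(B)=\mathbb E[\mathscr L_{\alpha,\theta}\mathbf 1_B]\ge\widetilde{\mathbb P}_\alpha(B)-o(1)$$
uniformly over $\alpha$ and over events $B$ determined by the sample. Passing to complements gives the reverse inequality. We may therefore compute limits under $\widetilde{\mathbb P}_\alpha$, with $Z_n$ in place of $T_n$ on $\mathcal A_n$.

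(a) Under $\widetilde{\mathbb P}_\alpha$, the variable $Z_n(\alpha)-\theta$ is standard normal.

(b) Choose $m_0=\lfloor(L_2-4\log L_3)/L_3\rfloor$ points $\alpha_l\in\mathcal A_n$ with successive ratios $e^{L_3}$. Put $Z_l=Z_n(\alpha_l)$ and $\tau=\sqrt{2\log m_0}$. Then $\theta-\tau\to x$. By (6.8), the correlation $\varrho$ of two distinct $Z_l$ satisfies $0\le\varrho\le Ce^{-\kappa L_3/4}$. Consider
$$\widetilde L=\frac1{m_0}\sum_le^{\theta Z_l-\theta^2/2}\mathbf 1\{Z_l\le\tau\}.$$
Its mean is $\Phi(\tau-\theta)\to\Phi(-x)$. The diagonal terms contribute to its second moment
$$\frac{e^{\theta^2}\Phi(\tau-2\theta)}{m_0}\le\frac{e^{-(\theta-\tau)^2}}{2\theta-\tau}\longrightarrow0 .$$
Each off-diagonal product has mean
$$e^{\theta^2\varrho}\,\mathbb P\{\max(Z_l,Z_{l'})\le\tau-\theta(1+\varrho)\},$$
which tends to $\Phi(-x)^2$ uniformly. Hence $\widetilde L\to\Phi(-x)$ in probability.

By Lemma 4.1 and a union bound, $\bar L=m_0^{-1}\sum_l\mathscr L_{\alpha_l,\theta}$ satisfies $\bar L\ge\Phi(-x)-o_{\mathbb P}(1)$. The average type II error over the $\alpha_l$ is therefore
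$$\mathbb E[(1-\psi_n)\bar L]\ge(1-\gamma)\Phi(-x)-o(1).$$
This proves (b).

(c) The estimate $\hat\kappa$ depends only on $Y$, whose law is the same under $\mathbb P_{\alpha,\theta}$ as under $\mathbb H$. By comparison with slightly larger and smaller levels, we may replace $\hat\tau_n$ by the nonrandom $\tau_n$ computed from $\kappa$. Note that $\tau_n=\sqrt{2L_3}+o(1)$.

Fix $\alpha\in\mathcal A_n$, and let $\varrho(\cdot)\ge0$ be the correlation of $Z_n(\cdot)$ with $Z_n(\alpha)$. Under $\widetilde{\mathbb P}_\alpha$,
$$Z_n=Z^\perp+(\theta+g)\varrho,$$
where $g$ is standard normal and independent of the centred process $Z^\perp$, and $Z^\perp(\alpha)=0$. Let $g'$ be a further independent standard normal variable. Then $Z'=Z^\perp+g'\varrho$ has the null law of $Z_n$ and is independent of $g$.

The event $\{g'\le\theta+g\}$ has probability tending to one, and on it
$$\sup_{\mathcal A_n}Z_n\ge\max\Big\{\sup_{\mathcal A_n}Z',\ \theta+g\Big\}.$$
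By the proof of Theorem 3.2, $\sup_{\mathcal A_n}Z'\le\tau_n+e^{-cL_3^2}$ with probability tending to $1-\gamma$. The variable $\theta+g$ lies below the same threshold with probability tending to $\Phi(-x)$. By independence, the acceptance probability of $\psi_n^*$ is at most $(1-\gamma)\Phi(-x)+o(1)$, uniformly in $\alpha$. Together with (b), this proves (c). ∎
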